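# Exact Tail Conditions for Learning the Base Measure in Bayesian Density Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Dirichlet process mixture of normals of Escobar and West when the location $m$ and the scale factor $\tau$ of the base measure have independent priors. Learning these hyperparameters can destroy consistency. Under the usual inverse gamma prior for $\tau$, we exhibit a bounded smooth density at which the Bayes density estimate almost surely tends to zero along a subsequence.

We then determine how much can be recovered when the precision parameter is fixed and the priors are proper. The posterior is $L_1$ consistent at every density with a finite logarithmic moment. For fixed $m$ and $0\le q<1$, it is consistent at every density with a finite $q$th logarithmic moment if and only if $E\exp\{c\log^{2-q}(e+\tau)\}<\infty$ for some $c>0$. Thus the lognormal tail is the exact threshold for consistency at all densities. For fixed $\tau$ there is a corresponding exact condition on the prior for $m$, which every normal prior violates.

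*Keywords:* Dirichlet process mixtures; Heavy tails; Hyperpriors; Inconsistency; Smoothing parameter estimation; Universal consistency

## 1. INTRODUCTION

Escobar and West (1995) present Dirichlet process mixtures of normals as a model-based counterpart of kernel density estimation, building on Ferguson (1983) and Lo (1984). One attraction of their approach is that smoothing parameters are learned from the data. Their Algorithm II samples the location $m$ and scale factor $\tau$ of the base measure together with the component parameters. Their Theorem 3 shows that, for fixed data, its output converges to the exact predictive density.

It is natural to ask whether that predictive density converges in turn to the density of the data. A kernel estimate with a suitable deterministic bandwidth does so in $L_1$ for every density (Devroye and Györfi 1985). We show that the target of Algorithm II does not, and we find the exact conditions on either hyperprior under which it does.

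Published consistency theorems for normal mixtures place the true density in the Kullback–Leibler support of the prior. See Ghosal, Ghosh and Ramamoorthi (1999) for location mixtures, and Tokdar (2006) and Canale and De Blasi (2017) for location-scale mixtures. Most recently, Bariletto and Walker (2026) prove that Kullback–Leibler support and a logarithmic moment suffice for conjugate location mixtures. All of these are sufficient conditions.

Known negative results concern other models or other targets. Diaconis and Freedman (1986) treat a location problem, and Barron, Schervish and Wasserman (1999) use a specially constructed prior. Miller and Harrison (2014) treat the number of components. Linero (2026) shows that a prior on the precision can make a mixture of Dirichlet processes inconsistent when no kernel is used. The failure found here is in the density estimate itself, under the priors used in the original paper. Our positive results make no assumption of Kullback–Leibler support, boundedness or finite entropy.

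Several ingredients come from earlier work:

- A diffuse prior penalizes additional parameters. This is Lindley's (1957) paradox, whose effect on mixtures is discussed by Richardson and Green (1997).
- Conflicts between sources of information are resolved by their tails (O'Hagan 1979).
- The use of Baire category follows Freedman (1965).
- Comparing a density with an average of two densities is a device from maximum likelihood over convex classes (Pfanzagl 1988; van de Geer 1993).
- Like Bariletto and Walker (2026), we control roughness under the posterior rather than the prior. The bound we use is essentially the one in the appendix of Escobar and West.
- Our counting arguments for partitions are in the spirit of Miller and Harrison (2014).

Section 2 specifies the model, Section 3 gives the example, and Section 4 states the exact conditions. Section 5 discusses remedies and limitations. The proofs are in an appendix.

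## 2. THE MODEL AND ITS PREDICTIVE DENSITY

Write $\phi_\theta$ for the normal density with mean and variance $\theta=(\mu,V)$. Given $G$, the observations are independent with density $f_G=\int\phi_\theta\,dG(\theta)$, and $G$ is a Dirichlet process with precision $\alpha$ and mean $G_0$. Under $G_0$, $V^{-1}$ is gamma with shape $s/2$ and rate $S/2$, and $(\mu\mid V)\sim N(m,\tau V)$. The numbers $s,S>0$ are fixed.

The components of $\xi=(m,\tau)$ are independent a priori. Unless we say otherwise, their priors are proper, point masses are allowed, and $\alpha$ is fixed. The negative results also allow an independent gamma prior for $\alpha$ and a flat prior for $m$, as in the analysis of the galaxy data by Escobar and West.

For a set $C$ of $r$ observations, let $\bar y_C$ be their mean and $Q_C=\sum_{i\in C}(y_i-\bar y_C)^2$. Their marginal density as a single cluster is

$$\ell_\xi(C)=\gamma_r(1+r\tau)^{-1/2}D_C^{-(r+s)/2},\qquad \gamma_r=\frac{S^{s/2}\,\Gamma\{(r+s)/2\}}{\pi^{r/2}\,\Gamma(s/2)},\tag{1}$$

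where

$$D_C=S+\min_\mu\Big\{\sum_{i\in C}(y_i-\mu)^2+\frac{(\mu-m)^2}{\tau}\Big\}=S+Q_C+\frac{r(\bar y_C-m)^2}{1+r\tau}.\tag{2}$$

We put $D_\emptyset=S$, so that $\ell_\xi(\emptyset)=1$. By Stirling's formula, $\gamma_r=r^{r/2}e^{O(r)}$.

Given $\xi$, the marginal density of the observations indexed by a set $A$ is a sum over partitions $\mathcal C$ of $A$ (Antoniak 1974; Lo 1984):

$$Z_\xi(A)=\sum_{\mathcal C}p(\mathcal C)\prod_{C\in\mathcal C}\ell_\xi(C),\qquad p(\mathcal C)=E\Big\{\frac{\alpha^k\Gamma(\alpha)}{\Gamma(\alpha+|A|)}\Big\}\prod_{C\in\mathcal C}(|C|-1)!\,.\tag{3}$$

Here $k$ is the number of clusters. Let $Z(A)=\int Z_\xi(A)\,dP(\xi)$, and omit $A$ when it is $\{1,\ldots,n\}$.

Let $t_C(y)=\ell_\xi(C+y)/\ell_\xi(C)$, where $C+y$ is $C$ with the value $y$ adjoined. The Bayes density estimate is

$$\hat f_n(y)=E\Big\{\frac{\alpha t_\emptyset(y)+\sum_{C\in\mathcal C}|C|\,t_C(y)}{\alpha+n}\ \Big|\ Y_1,\ldots,Y_n\Big\}.\tag{4}$$

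Now let $Y_1,Y_2,\ldots$ be independent with density $f_0$, and write $\Pi_n$ for the posterior. We use two terms.

- The posterior is *consistent* at $f_0$ if $\Pi_n(\|f_G-f_0\|_1>\varepsilon)\to0$ almost surely for every $\varepsilon>0$. This implies $\|\hat f_n-f_0\|_1\to0$.
- The estimate *collapses* at $f_0$ if, almost surely, $\hat f_n\to0$ uniformly on bounded sets along some subsequence.

Along such a subsequence $\|\hat f_n-f_0\|_1$ tends to its largest possible value, 2. Collapse rules out consistency even in the weak topology.

## 3. AN EXAMPLE OF COLLAPSE

Escobar and West give $\tau^{-1}$ a gamma prior with shape $w/2$ and rate $W/2$. A single density defeats every such choice.

**Theorem 1.** *Let $\tau$ have an inverse gamma prior, let $m$ have any proper prior or the flat prior, and let $\alpha$ be fixed or gamma distributed. For any density $g$ on $[0,1]$, the estimate collapses at*

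$$f_0(y)=\sum_{j\ge1}2^{-j}g(y-M_j),\qquad M_j=\exp(2^{j^2}).$$

Taking for $g$ an infinitely differentiable bump makes $f_0$ smooth, with every derivative bounded.

Informally, the failure has two stages. First, suppose that $\nu$ observations fall together near a remote point $M$. If $\tau$ is moderate, the base measure forces their component to have a very large variance. Raising $\tau$ to $M^2$ removes this constraint and gains a likelihood factor of about $M^\nu$. A prior with a polynomial tail cannot resist that gain.

Second, by (1), every cluster now pays a factor $\tau^{-1/2}$. When $\log M$ is much larger than $n$, no improvement in fit repays the cost of another cluster. All the remaining observations are then pooled, however they are spread.

## 4. EXACT TAIL CONDITIONS

For $q\ge0$, let $\mathcal F_q$ be the set of densities $f$ with

$$\int f(y)\log^q(e+|y|)\,dy<\infty .$$

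Thus $\mathcal F_0$ consists of all densities. The set $\mathcal F_q$ is complete under the metric $\int|f-g|\log^q(e+|y|)\,dy$. A subset is *residual* if it contains a countable intersection of dense open sets. Such a subset is dense, by Baire's theorem.

For $0\le q<1$, consider two conditions on the priors:

$$E\exp\{c\log^{2-q}(e+\tau)\}<\infty\quad\text{for some }c>0,\tag{$T_q$}$$

$$E\exp\{c\,m^2\log^{1-q}(e+|m|)\}<\infty\quad\text{for some }c>0.\tag{$M_q$}$$

**Theorem 2.** *Let $\alpha$ be fixed, and let $m$ and $\tau$ have independent proper priors.*

*(a) The posterior is consistent at every density in $\mathcal F_1$.*

*(b) If $0\le q<1$ and both $(T_q)$ and $(M_q)$ hold, the posterior is consistent at every density in $\mathcal F_q$.*

**Theorem 3.** *Let $0\le q<1$, let $\alpha$ be fixed or gamma distributed, and let the prior for $m$ be proper or flat. Suppose that either*

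*(a) $(T_q)$ fails, or*

*(b) $(M_q)$ fails and the prior for $\tau$ has bounded support.*

*Then the estimate collapses at every density in a residual subset of $\mathcal F_q$.*

Together the two theorems give necessary and sufficient conditions.

**Corollary.** *Let $\alpha$ be fixed, let the priors be proper and independent, and let $0\le q<1$. If the prior for $m$ has bounded support, the posterior is consistent throughout $\mathcal F_q$ if and only if $(T_q)$ holds. If the prior for $\tau$ has bounded support, the posterior is consistent throughout $\mathcal F_q$ if and only if $(M_q)$ holds.*

In these two cases there is a dichotomy. Either the posterior is consistent at every density in $\mathcal F_q$, or the estimate collapses at topologically almost all of them.

Table 1 lists some consequences. Its first three rows are the three ways of learning $m$ and $\tau$ with the conjugate priors of Algorithm II. For each of them, the exponent 1 in Theorem 2(a) cannot be lowered.

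**Table 1.** Values of $q$ for which the posterior is consistent throughout $\mathcal F_q$, with $\alpha$ fixed

| Prior for $m$ | Prior for $\tau$ | Exact range |
|---|---|---|
| fixed | inverse gamma | $q\ge1$ |
| normal | inverse gamma | $q\ge1$ |
| normal | fixed | $q\ge1$ |
| fixed | $P(\tau>x)=\exp(-\log^p x)$ for $x\ge1$, where $1<p<2$ | $q\ge2-p$ |
| fixed | lognormal | $q\ge0$ |

The exponents have a simple informal explanation. A density in $\mathcal F_q$ can place $\nu=o(n/\log^qM)$ observations near $M$. A large $\tau$ becomes harmful when $\log M$ is of order $n$, and the log likelihood gain $\nu\log M$ is then $o(\log^{2-q}M)$. A displaced $m$ becomes harmful much earlier, when $M$ is of order $\sqrt n$. The gain from a very tight group is then $o(M^2\log^{1-q}M)$. The two conditions say that the prior outweighs every such gain.

## 5. FURTHER COMMENTS

The counterexamples have no logarithmic moment, so they do not cast doubt on analyses of data such as the galaxy velocities. They show that a guarantee enjoyed by kernel estimates is lost through the conjugate hyperpriors.

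For fixed $\alpha$ the guarantee is easily restored. Multiply the inverse gamma density of $\tau$ by $e^{-\beta\tau}$, for any $\beta>0$, and truncate the normal prior for $m$ to a bounded interval. The corresponding Gibbs steps become generalized inverse Gaussian and truncated normal draws. By Theorem 2(b), the posterior is then consistent at every density.

Two cases remain open. Theorem 2 does not cover a random $\alpha$ or a flat prior for $m$. Also, the results do not decide consistency throughout $\mathcal F_q$ when $(M_q)$ fails while $\tau$ is unbounded and satisfies $(T_q)$.

## APPENDIX: CONSISTENCY ISSUES

The letter $K$ denotes a positive constant that may change from line to line. It depends only on the prior unless stated otherwise. Fix $m_1>0$ and $0<\tau_0\le\tau_1$ such that the box $[-m_1,m_1]\times[\tau_0,\tau_1]$ has positive prior mass.

By (2), $D_C$ increases when points are added to $C$. Since $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$, formula (1) gives $t_C(y)\le\{(r+s)/D_{C+y}\}^{1/2}$. Also, $D_{C+y}$ is at least each of $S$, $Q_C$, $(y-m)^2/(1+\tau)$ and $(y-y_i)^2/2$ for $i\in C$. Hence, for $|C|\le n$,

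$$t_C(y)\le K\sqrt n\,\min\Big\{1,\ Q_C^{-1/2},\ \frac{\sqrt{1+\tau}}{|y-m|},\ \min_{i\in C}\frac1{|y-y_i|}\Big\},\qquad t_\emptyset(y)\le\frac K{\sqrt{1+\tau}}.\tag{5}$$

The ratio $Z_\xi(A\cup\{i\})/Z_\xi(A)$ is an average of values $t_C(y_i)$, so the first and third bounds in the minimum apply to it. Moreover $\int t_\emptyset(y)\,dP(\xi)\le K$. This holds for the flat prior too, because $t_\emptyset(y)$ integrates to one in $m$. In particular, the posterior is always proper.

We need two facts about partitions of $n$ points when $\alpha$ is fixed or gamma distributed.

- Every partition into two clusters has $p(\mathcal C)\ge e^{-Kn}$. To see this, restrict $\alpha$ to a compact interval in (3) and use $(r-1)!(n-r-1)!\ge2^{-n}(n-2)!$.
- Merging two clusters multiplies $p(\mathcal C)$ by at least $1/(Kn)$. Indeed, the product of factorials does not decrease, and the expectation in (3) is divided by $E(\alpha\mid k)$, where $k$ is the new number of clusters. For a gamma prior with shape $a$ and rate $b$, this is at most $(a+k)/b$, because $\Gamma(\alpha)/\Gamma(\alpha+n)$ is decreasing.

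### A.1 Collapse

**Lemma 1.** *Let $R\ge2$ and $M\ge2R$. Suppose that the data consist of a set $I$ of points in $[-R,R]$ and a set $J$ of $\nu$ points in $[M,M+1]$, where $1\le\nu\le n/2$. Let $H\ge0$ satisfy*

$$\{|C|/(S+Q_C)\}^{|C|}\le e^H\quad\text{for all nonempty }C\subset I,$$

*and put $p_M=P(M^2\le\tau\le M^4)$. If $\alpha$ is fixed or gamma distributed, and the prior for $m$ is proper or flat, then*

$$\sup_{|y|\le R}\hat f_n(y)\le K\Big(\frac n{Q_I}\Big)^{1/2}+\frac{R^{Kn}e^H}{M^{1/2}}+\frac{(nR)^{Kn}M^{(9-\nu)/2}}{p_M}.\tag{6}$$

**Proof.** *Step 1: $\tau$ is large.* Let $\tau<M$. Any $m$ is at distance at least $M/4$ from all points of $I$ or from all points of $J$. Write $Z_\xi$ as a product of successive predictive densities. By (5), at least $\nu-1$ factors after the first are at most $K\sqrt{n/M}$, so

$$Z_\xi\le t_\emptyset(y_1)(K\sqrt n)^{n-1}M^{-(\nu-1)/2}.$$

To bound $Z$ below, keep only the partition $\{I,J\}$, with $|m|\le m_1$ and $M^2\le\tau\le M^4$. There $D_I$ and $D_J$ are at most $KnR^2$, so (1) gives $Z\ge p_M(nR)^{-Kn}M^{-4}$. Therefore

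$$\Pi_n(\tau<M)\le(nR)^{Kn}M^{(9-\nu)/2}/p_M.\tag{7}$$

*Step 2: $I$ is not subdivided.* Fix $\xi$ with $\tau\ge M$ and $m^2\le nR^2\tau$. For nonempty $C\subset I$ we have $S+Q_C\le D_C\le KnR^2$. Using $(r/n)^r\ge e^{-n}$ in (1), we obtain

$$R^{-Kn}\tau^{-1/2}\le\ell_\xi(C)\le K^ne^{H/2}\tau^{-1/2}.\tag{8}$$

Call a partition *broken* if one of its clusters, say $C$, is a proper subset of $I$. Another cluster $C'$ then meets $I$. Choose $C$ and $C'$ by a fixed rule, and move $A=C'\cap I$ into $C$. There are two cases.

If $A=C'$, the two clusters merge. By (8), the likelihood is multiplied by at least $R^{-Kn}e^{-H}\tau^{1/2}$. The prior probability is multiplied by at least $1/(Kn)$.

If $A\ne C'$, then $C'\setminus A$ contains a point of $J$. Adding the points of $A$ one at a time and using (5) gives

$$\ell_\xi(C')/\ell_\xi(C'\setminus A)\le(K\sqrt n/M)^{|A|}\le K\sqrt n/M.$$

Here we may assume $K\sqrt n\le M$, since otherwise (6), with a larger constant, follows from $\hat f_n\le K\sqrt n$. By (8), $\ell_\xi(C\cup A)/\ell_\xi(C)\ge R^{-Kn}e^{-H}$. The prior probability is multiplied by a ratio of two binomial coefficients, which is at least $2^{-n}$.

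In both cases the posterior weight is multiplied by at least $R^{-Kn}e^{-H}M^{1/2}$. A partition has at most $(n+1)2^n$ preimages, since the move can be undone once $A$ and its origin are known. Hence

$$\Pi_n(\text{broken}\mid\xi)\le R^{Kn}e^HM^{-1/2}.\tag{9}$$

*Step 3: the predictive density.* Let $|y|\le R$ and $\tau\ge M$. If $m^2>nR^2\tau$, then $|y-m|\ge|m|/2$, and (5) bounds every $t_C(y)$ by $K/R\le K(n/Q_I)^{1/2}$.

If the partition is not broken, every cluster equals $I$ or meets $J$. By (5), $t_I(y)\le K(n/Q_I)^{1/2}$, while all other terms, including $t_\emptyset(y)$, are at most $K\sqrt{n/M}$.

On the remaining events we use $t_C(y)\le K\sqrt n$ together with (7) and (9). Substitution in (4) gives (6). $\diamondsuit$

**Proof of Theorem 1.** Put $\nu=\lceil2w\rceil+10$, and call $[M_j,M_j+1]$ the $j$th interval. Let $E_j$ be the event that, among the first $n=2^j$ observations, exactly $\nu$ lie in the $j$th interval, none lies in a later interval, and intervals $1$ and $j-1$ are both occupied. The Poisson limit gives

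$$P(E_j)\to(1-e^{-2})e^{-2}/\nu!>0.$$

Thus infinitely many $E_j$ occur with positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

On $E_j$, with $j$ large, apply Lemma 1 with $R=M_{j-1}+1$, $M=M_j$ and $H=n\log(1+n/S)$. We have

$$H+n\log(nR)=O(2^{j^2-j})=o(\log M),\qquad p_M\ge M^{-w}/K.$$

The last two terms of (6) are therefore at most $M^{-1/2+o(1)}$. The first term tends to zero because $Q_I\ge(M_{j-1}-M_1-1)^2/2$. Since $R\to\infty$, the estimate collapses. $\diamondsuit$

**Proof of Theorem 3.** Let $U_j$ be the set of $f\in\mathcal F_q$ such that, for some $n\ge j$,

$$P_f\Big\{\sup_{|y|\le j}\hat f_n(y)>1/j\Big\}<2^{-j}.$$

For fixed $n$, the law of the sample is continuous in $f$ in total variation, so $U_j$ is open. By the Borel–Cantelli lemma, the estimate collapses at every $f\in\bigcap_jU_j$. It remains to prove that each $U_j$ is dense.

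Bounded, compactly supported densities are dense in $\mathcal F_q$. This remains true if their variance must exceed a given $\sigma^2$: mix in the uniform density on $[x,x+1]$ with weight $1/x$, and let $x\to\infty$. Fix such a density $g$, supported in $[-R,R]$ with $R\ge\max(j,2)$. The value of $\sigma$ will depend only on $j$ and the prior.

Fix $0<\eta<1/4$, and consider

$$f=(1-\epsilon)g+\epsilon h_M,\qquad\epsilon=\eta/\log^qM,$$

where $h_M$ is a density on $[M,M+1]$. For large $M$, the distance from $f$ to $g$ is at most $3\eta$. It suffices to show that $f\in U_j$ for some arbitrarily large $M$ and suitable $h_M$.

Define $I$, $J$ and $\nu$ as in Lemma 1. Our choices of $n$ will satisfy $n\epsilon\to\infty$, so that $n\epsilon/2\le\nu\le n/2$ with probability tending to one.

*Case (a).* There is a sequence $M\to\infty$ along which $-\log p_M=o(\log^{2-q}M)$. Otherwise, summing over the intervals $[M^2,M^4]$ with $M=\exp(2^i)$ would prove $(T_q)$. Along this sequence, take $h_M$ uniform on $[M,M+1]$ and $n=\lfloor(\log M)/\lambda\rfloor$, where $\lambda$ is chosen below.

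We first show that $H$ can be taken of order $n$. Let $B=\max(1,\|g\|_\infty)$. With probability tending to one, the empirical distribution function is uniformly within $n^{-1/3}$ of the true one. At least half of any set $C$ of $r$ observations lie within $(2Q_C/r)^{1/2}$ of $\bar y_C$, and so

$$r/2\le2Bn(2Q_C/r)^{1/2}+2n^{2/3}.$$

If $r\ge8n^{2/3}$, this gives $r/Q_C\le128B^2(n/r)^2$. If $r<8n^{2/3}$, then $r/S\le(512/S)(n/r)^2$. Since $(n/r)^r\le e^n$, we may take $H=K_gn$, with $K_g$ independent of $\lambda$.

Now consider the three terms of (6).

- With probability tending to one, $Q_I\ge n\sigma^2/2$. Choose $\sigma$ so that the first term is then at most $1/(2j)$.
- Choose $\lambda$ so large that the second term tends to zero.
- The third term tends to zero, because $\nu\log M$ is at least a positive multiple of $\log^{2-q}M$. This dominates $n\log(nR)$, $\log M$ and $-\log p_M$.

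Thus $f\in U_j$ for large $M$ in the sequence.

*Case (b).* After reflecting the line if necessary, there are integers $M\to\infty$ with

$$P(|m-M|\le1)\ge\exp\{-o(M^2\log^{1-q}M)\}.$$

Otherwise, summation over the integers would prove $(M_q)$. Take $h_M$ uniform on $[M,M+1/M]$ and $n=\lfloor M^2/\lambda^2\rfloor$, with $\lambda\ge1$. Constants $K'$ may depend on $g$ and $\lambda$.

Given the index set $I$, the corresponding observations are a sample from $g$. The integral of $Z(I)$ over $[-R,R]^{|I|}$ is at most $2R$, including under the flat prior. Since $g$ is bounded, Markov's inequality gives $Z(I)\le e^{K'n}$ with probability tending to one.

If $|m|\le M/2$, then (5) and the boundedness of $\tau$ show that each point of $J$ has predictive density at most $K\sqrt n/M\le K$. Hence

$$\int_{|m|\le M/2}Z_\xi\,dP(\xi)\le e^{K'n}.$$

If instead $|m-M|\le1$ and $\tau_0\le\tau\le\tau_1$, then $D_I\le K'n$ and $D_J\le K$. By (1), $\ell_\xi(I)\ge e^{-K'n}$ and $\ell_\xi(J)\ge e^{-K'n}\nu^{\nu/2}$. For large $M$ we have $\nu\ge n\epsilon/2\ge M$, so the partition $\{I,J\}$ gives

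$$\log Z\ge\{\eta/4-o(1)\}\,n\log^{1-q}M-K'n.$$

Because $q<1$, it follows that $\Pi_n(|m|\le M/2)\le e^{-n}$ with probability tending to one.

For $|m|>M/2$ and $|y|\le j$, inequality (5) gives $t_C(y)\le K/\lambda$. Consequently

$$\sup_{|y|\le j}\hat f_n(y)\le K/\lambda+K\sqrt n\,e^{-n}.$$

Taking $\lambda>2jK$ shows that $f\in U_j$ for large $M$ in the sequence. $\diamondsuit$

### A.2 Consistency

From now on, assume the hypotheses of Theorem 2, with $q=1$ in part (a), and let $f_0\in\mathcal F_q$. Statements about large $n$ hold almost surely. Put $L_i=\log(e+|Y_i|)$. The strong law of large numbers gives

$$\sum_{i\le n}L_i^q\,1\{|Y_i|>x_n\}=o(n)\quad\text{whenever }x_n\to\infty.\tag{10}$$

The main step is to discard extreme hyperparameters at an arbitrarily small exponential cost, simultaneously for all subsamples.

**Lemma 2.** *For $0<\delta<1$, let $\Xi_n=\{\xi:m^2\le\delta n,\ \tau_0\le\tau\le e^{\delta n}\}$. For all large $n$ and every $A\subset\{1,\ldots,n\}$,*

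$$Z(A)\le e^{4\delta n}\int_{\Xi_n}Z_\xi(A)\,dP(\xi).$$

**Proof.** We restrict the integral defining $Z(A)$ in three steps, losing a factor of at most $Ke^{\delta n}$ at each. The empty set is trivial, so let $A$ be nonempty.

*Step 1: small $\tau$.* Fix $0<\epsilon<1$. Choose $R$ so that, for large $n$, at most $\epsilon n/3$ observations lie outside $[-R,R]$. Put $r_0=\lceil3/\epsilon\rceil$. Call a cluster *small* if it has at most $r_0$ points, all in $[-R,R]$. At most $2\epsilon n/3$ clusters are not small.

Put $\Delta=1+m^2/(1+\tau)$. For a set $C$ of $r$ points in $[-R,R]$, with $1\le r\le2r_0$, equations (1) and (2) show that $\ell_\xi(C)$ lies between two positive multiples of

$$(1+\tau)^{-1/2}\Delta^{-(r+s)/2}.$$

The multiples depend on $R$ and $r_0$, but not on $\xi$. Since $(1+\tau)^{1/2}\Delta^{s/2}\ge1$ and $\alpha$ is fixed, merging two small clusters multiplies the weight of a partition by at least a positive constant, uniformly in $\xi$.

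Each partition is the result of at most $n2^{2r_0}$ such merges. Sum over all partitions and all pairs of small clusters. It follows that the posterior expected number of these pairs, given $\xi$ and the data in $A$, is $O(n)$ uniformly in $\xi$ and $A$. By Markov's inequality, partitions with $k\le\epsilon n$ contribute at least half of $Z_\xi(A)$ for large $n$.

Now let $\tau<\tau_0\le\tau'\le\tau_1$. Since $D_C$ decreases in $\tau$, a partition with $k\le\epsilon n$ satisfies

$$\prod_C\frac{\ell_{m,\tau}(C)}{\ell_{m,\tau'}(C)}\le\prod_C(1+|C|\tau_1)^{1/2}\le(1+n\tau_1/k)^{k/2}\le(1+\tau_1/\epsilon)^{\epsilon n/2}.$$

For small enough $\epsilon$, we get $Z_{m,\tau}(A)\le e^{\delta n}Z_{m,\tau'}(A)$. Integrating, and using prior independence, restricts the integral to $\tau\ge\tau_0$.

*Step 2: large $m$.* Let $\tau\ge\tau_0$, $m^2>\delta n$ and $|m'|\le m_1$. For large $n$ we have $|m|\ge\max(16,4m_1)$. Call an observation *far* if $|Y_i|>|m|/4$, and let $N$ be the number of far observations.

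Write $D$ and $D'$ for $D_C$ at $(m,\tau)$ and $(m',\tau)$. Then $\ell_{m,\tau}(C)/\ell_{m',\tau}(C)=(D'/D)^{(r+s)/2}$. If $|\bar y_C|\le3|m|/8$, then $D'\le D$. Every other cluster contains a far observation, so there are at most $N$ of them. They are of two kinds.

- If at least half the points are not far, then $Q_C\ge r\bar y_C^2/18$. Also $|\bar y_C-m'|\le2|\bar y_C|$. Hence $D'/D\le1+72/(\tau_0r)$, and the likelihood ratio is at most $K$.
- The remaining clusters contain at most $2N$ points in total. For each of them, $D'\le2D+2(m-m')^2/\tau_0\le Km^2D$.

Multiplying over clusters and summing over partitions gives

$$Z_{m,\tau}(A)\le\exp(KN\log|m|)\,Z_{m',\tau}(A).$$

A far observation has $L_i\ge\frac12\log|m|$. Thus (10) gives $N\log|m|\le o(n)\log^{1-q}|m|$, uniformly over $m^2>\delta n$.

If $q=1$, the exponential factor is $e^{o(n)}$. If $q<1$, it is at most $\exp\{o(1)\,m^2\log^{1-q}|m|\}$, whose prior integral over $m^2>\delta n$ is bounded by $(M_q)$. In either case we may further restrict the integral to $m^2\le\delta n$.

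*Step 3: large $\tau$, when $q<1$.* Let $m^2\le\delta n$, $u=\log\tau>\delta n$ and $\tau'\in[\tau_0,\tau_1]$. Write $D$ and $D'$ for $D_C$ at $(m,\tau)$ and $(m,\tau')$. For every $i\in C$ we have $(\bar y_C-m)^2\le2Q_C+2(Y_i-m)^2$. Hence, for large $n$,

$$D'/D\le\min\{\tau/\tau_0,\ Kn(e+|Y_i|)^2\}.$$

It follows that

$$\log\frac{Z_{m,\tau}(A)}{Z_{m,\tau'}(A)}\le Kn\log n+K\sum_{i\le n}\min(u,L_i).$$

Now $\min(u,L_i)\le\log(e+n)+u^{1-q}L_i^q\,1\{|Y_i|>n\}$. By (10), the right side of the display is at most

$$Kn\log n+o(n)u^{1-q}=o(u^{2-q}),$$

uniformly over $u>\delta n$. By $(T_q)$, the prior integral of the ratio over $\tau>e^{\delta n}$ is bounded. This completes the restriction to $\Xi_n$.

*Step 3: large $\tau$, when $q=1$.* Let $\tau>e^{\delta n}$ and $\xi'\in[-m_1,m_1]\times[\tau_0,\tau_1]$. By (1) and (2),

$$\frac{\ell_\xi(C)}{\ell_{\xi'}(C)}\le K\tau^{-1/2}\exp(K|C|x_C),\qquad x_C=\log\Big(1+\frac{1+\bar y_C^2}{S+Q_C}\Big).\tag{11}$$

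Since $\bar y_C^2\le2Y_i^2+2Q_C$, we have $x_C\le KL_i$ for every $i\in C$. Thus $\sum_C|C|x_C=O(n)$, uniformly over partitions. There is therefore a constant $k_0$, depending on $\delta$ and $f_0$, such that the product of the ratios (11) is at most one whenever $k\ge k_0$.

Suppose that $k<k_0$. Clusters of size at most $\epsilon n$ contain at most $k_0\epsilon n$ points. For every $x>0$, they contribute at most

$$K\Big(xk_0\epsilon n+\sum_{i\le n}L_i1\{L_i>x\}\Big)$$

to $\sum_C|C|x_C$. Choosing $x$ large and then $\epsilon$ small makes this an arbitrarily small multiple of $n$.

For this $\epsilon$, the Glivenko–Cantelli theorem and the continuity of the distribution function provide $R$ and $h>0$ with the following property. For large $n$, at most $\epsilon n/2$ observations lie outside $[-R,R]$, and at most $\epsilon n/2$ lie in any interval of length $2h$. A cluster of size greater than $\epsilon n$ then satisfies

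$$Q_C\ge h^2\epsilon n/2,\qquad\bar y_C^2\le2R^2+4Q_C/(\epsilon n).$$

For such clusters $x_C=O(1/n)$ uniformly. Hence $Z_\xi(A)\le e^{\delta n}Z_{\xi'}(A)$ for large $n$, and integration finishes the proof. $\diamondsuit$

The next lemma replaces the usual Kullback–Leibler and testing arguments.

**Lemma 3.** *Let $0<\varepsilon<1$, and let $g$ be a finite normal mixture with $\|g-f_0\|_1\le\varepsilon^2/32$. For all large $n$, every density $f$ with total variation at most $n^{2/3}$ and $\|f-f_0\|_1>\varepsilon$ satisfies*

$$\prod_{i\le n}f(Y_i)\le e^{-n\varepsilon^2/64}\prod_{i\le n}\frac{f(Y_i)+g(Y_i)}2.$$

**Proof.** Let $p_n$ be the histogram with bins of width $n^{-3/4}$. A histogram whose bin width $h_n$ satisfies $h_n\to0$ and $nh_n\to\infty$ converges almost surely in $L_1$, for every density (Devroye and Györfi 1985, Chapter 3). Thus $\|p_n-f_0\|_1\to0$.

On each bin, let $a$ be the supremum of $f$ and $b$ the infimum of $g$. Then $\|a-f\|_1\le n^{-1/12}$ and $\|b-g\|_1\to0$. Using $\log x\le x-1$, we find

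$$\frac1n\sum_{i\le n}\log\frac{2f(Y_i)}{f(Y_i)+g(Y_i)}\le\int\frac{a-b}{a+b}\,p_n\le\int\frac{a-b}{a+b}\,b+\|p_n-b\|_1.$$

The last integral equals

$$\frac12\int(a-b)-\frac12\int\frac{(a-b)^2}{a+b}.$$

By the Cauchy–Schwarz inequality, this is at most $-\|f-g\|_1^2/4+o(1)$, uniformly in $f$. Since $\|f-g\|_1\ge\varepsilon/2$, the whole bound is at most $-\varepsilon^2/16+\varepsilon^2/32+o(1)$. $\diamondsuit$

**Proof of Theorem 2.** The total variation of $f_G$ is at most $\int V^{-1/2}dG$. Given $\xi$ and the partition, the precision $V^{-1}$ of a cluster of size $r$ has posterior mean $(r+s)/D_C\le(n+s)/S$. Under $G_0$ its mean is $s/S$. The posterior mean of $\int V^{-1/2}dG$ is therefore at most $K\sqrt n$, whatever the data.

Fix $0<\varepsilon<1$. Finite normal mixtures are dense among densities in $L_1$, so we can choose $g=\sum_{j=1}^dw_j\phi_{\theta_j}$ as in Lemma 3. That lemma and Markov's inequality give

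$$\Pi_n(\|f_G-f_0\|_1>\varepsilon)\le Kn^{-1/6}+\frac{e^{-n\varepsilon^2/64}}{Z}\int\tilde Z_\xi\,dP(\xi),\tag{12}$$

where, with the expectation taken over the prior for $G$,

$$\tilde Z_\xi=E\Big\{\prod_{i\le n}\frac{f_G(Y_i)+g(Y_i)}2\ \Big|\ \xi\Big\}=2^{-n}\sum_AZ_\xi(A)\prod_{i\notin A}g(Y_i).$$

Applying Lemma 2 to every term of the sum yields

$$\int\tilde Z_\xi\,dP(\xi)\le e^{4\delta n}\int_{\Xi_n}\tilde Z_\xi\,dP(\xi).\tag{13}$$

It remains to compare $\tilde Z_\xi$ with $Z_\xi$ on $\Xi_n$. By the stick-breaking construction (Sethuraman 1994),

$$G=\sum_{j=1}^d\omega_j\delta_{\theta_j'}+\omega_0G'.$$

Given $\xi$, the weight vector, the atoms $\theta_j'\sim G_0$ and $G'$ are independent, and $G'$ has the same law as $G$. The weights have a positive density on the open simplex that does not depend on $\xi$.

For $V'>V$,

$$\inf_y\frac{\phi_{(\mu',V')}(y)}{\phi_{(\mu,V)}(y)}=\Big(\frac V{V'}\Big)^{1/2}\exp\Big\{-\frac{(\mu-\mu')^2}{2(V'-V)}\Big\}.$$

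Put $\eta=\varepsilon^2/128$. There are thus compact rectangles $B_j\subset\mathbb R\times(0,\infty)$, with nonempty interiors, such that $\phi_{\theta'}\ge e^{-\eta/2}\phi_{\theta_j}$ everywhere whenever $\theta'\in B_j$.

Consider the event that $\omega_0\ge e^{-\eta}/2$ and that, for every $j$, $\omega_j\ge e^{-\eta/2}w_j/2$ and $\theta_j'\in B_j$. It is independent of $G'$, and on it

$$f_G\ge e^{-\eta}(f_{G'}+g)/2.$$

For $\xi\in\Xi_n$, its probability is at least

$$K^{-1}\tau^{-d/2}\exp\{-K(1+m^2)/\tau\}\ge K^{-1}e^{-K\delta n}.$$

The constants now depend on $g$ and $\eta$, but not on $\delta$. Hence $\tilde Z_\xi\le Ke^{(\eta+K\delta)n}Z_\xi$ on $\Xi_n$. Combining this with (12) and (13), we obtain

$$\Pi_n(\|f_G-f_0\|_1>\varepsilon)\le Kn^{-1/6}+K\exp[-n\{\varepsilon^2/128-(K+4)\delta\}]$$

for all large $n$. Choosing $\delta$ small completes the proof. $\diamondsuit$
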